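# How Large Must the Head Cycles Be? Arity Bounds for Integrating Function-Free Guess and Check Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eiter and Polleres showed how to merge a guess program with a propositional head-cycle free check program, which succeeds by being inconsistent, into one disjunctive program. They asked for an efficient lifting to programs with variables. We determine the cost of such a lifting in predicate arity, for function-free programs without aggregates.

For all $k$ and $a$ we give a check program that has no recursion, guesses only unary predicates, and defines one further predicate, of arity $k$. The arity of its input grows with $k$ and $a$. For every integrated encoding of it there are $\varepsilon>0$ and inputs with arbitrarily large domain size $n$ on which each answer set has more than $n^a$ atoms of recursive or disjunctive predicates, or a head-cyclic component with more than $n^{k+\varepsilon}$ atoms. The bound needs no complexity assumption, and the encoding may use arbitrary built-in relations and non-recursive predicates of any arity. If it may also use conditional literals with non-recursive, non-disjunctive conditions, the statement holds with $\varepsilon n^{k/2}$ in place of $n^{k+\varepsilon}$.

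Conversely, given a built-in order, every head-cycle free check program whose defined predicates have arity at most $k$ can be integrated with new predicates of arity at most $k+1$. Without conditional literals, this arity is optimal.

## 1 Introduction

In answer set programming (ASP), a problem on the second level of the polynomial hierarchy is often most easily described by two programs. The answer sets of $\Pi_{guess}$ are the candidate solutions, and a candidate $S$ is a solution if $\Pi_{check}\cup S$ has no answer set. Eiter and Polleres [9] compile such a pair into a single disjunctive program $\Pi_{solve}$, provided that $\Pi_{check}$ is ground and head-cycle free. Their meta-interpreter applies the saturation technique [7] on the user's behalf.

The main obstacle to saturation is default negation. Consider the following fragment of a check program, which selects a set of nodes and requires every node to have a selected neighbour:

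```
in(X) v out(X).
covered(V) :- edge(V,X), in(X).
:- not covered(V).
```

In a separate check program, `covered` is harmless, since it is computed from the guess without recursion. Under saturation, however, its *failure* has to be derived positively. The usual remedy is to iterate over all `X` for each `V`. This introduces a predicate with one more argument and places it on a positive cycle through the disjunctive guess. Such head cycles are the parts of a program on which a solver needs a co-NP minimality test [19, 20].

This raises the issue of whether a better transformation could keep the head cycles about as small as the guess made by the check program, or at least preserve predicate arities. It is a concrete form of the first problem left open in [9], the efficient treatment of non-ground programs.

Earlier work does not settle the issue. Some integrated program always exists, because disjunctive Datalog captures $\Sigma_2^P$ [8]. Later meta-encodings [11, 26] use richer language constructs. In particular, Redl [26] replaces iteration by conditional literals and also handles non-ground programs. Other approaches avoid saturation by extending the semantics [3, 5].

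On the negative side, [9] excludes modular transformations into positive programs. The lower bounds in [17, 21] concern translations into propositional logic and rest on complexity assumptions. Zhang and Zhang [30] prove arity lower bounds in the opposite direction, from disjunctive to normal programs. The classical arity hierarchies [2, 12] and the separation of monadic NP from monadic co-NP [10] concern logics without a minimality test. We are not aware of an earlier lower bound on the size of the head cycles needed for integration.

Our contributions are as follows. All programs are function-free and have no aggregates.

**(1)** We construct non-recursive check programs $C_{k,a}$ with unary guesses, one further defined predicate of arity $k$, and input arity $O(k+a)$. Every integrated encoding has, for infinitely many domain sizes $n$, an input on which all answer sets contain more than $n^a$ atoms of recursive or disjunctive predicates, or a head-cyclic component of size above $n^{k+\varepsilon}$ (Theorem 4). Here $\varepsilon>0$ depends on the encoding. The check program itself guesses only $O(n)$ atoms.

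**(2)** Conditional literals with non-recursive, non-disjunctive conditions do not close this gap. With them, the same statement holds for components of size $\varepsilon n^{k/2}$.

**(3)** Over ordered domains, we transform every head-cycle free check program with defined predicates of arity at most $k$ into a saturation encoding of arity at most $k+1$ (Theorem 5). With further built-ins, $O(n^{k+\delta})$ new atoms suffice for any $\delta>0$. Thus, without conditional literals, both the arity $k+1$ and the exponent in (1) are optimal.

**(4)** As applications, no fixed arity for the recursive and disjunctive predicates suffices to express monadic co-NP over all vocabularies. Moreover, every fixed meta-interpreter without conditional literals needs $N^{1+\varepsilon}$ atoms of such predicates on some polynomial-size check programs with $N$ atoms.

Section 2 fixes notation. Section 3 proves the lower bound, and Section 4 presents the transformation. Section 5 contains the applications, and Section 6 discusses what remains open.

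## 2 Preliminaries

A *program* is a finite set of rules
$$h_1\ \mathtt{v}\ \cdots\ \mathtt{v}\ h_l\ \text{:-}\ \ell_1,\dots,\ell_q,$$
where the $h_i$ are function-free atoms and each $\ell_i$ is an atom or a default-negated atom. We write $H(r)$ for the head and $B^+(r)$ for the positive body of a rule $r$. We omit strong negation, which can be replaced by new predicates and constraints.

A predicate is *defined* if it occurs in a head, and is an *input* predicate otherwise. A *database* $D$ over $[n]=\{1,\dots,n\}$, where $n\ge2$, is a set of ground input atoms. An input predicate may be *built-in*, which means that its extension is fixed in advance for each $n$, in an arbitrary way. Inequality is always built in. Constants belong to $[n]$, and the answer sets of $P\cup D$ are those of its instantiation over $[n]$. A program is *consistent* if it has an answer set.

The *dependency graph* has an edge from each head predicate of a rule to each predicate in its body.

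**Definition 1.** A defined predicate is *essential* if it lies on a cycle of the dependency graph or occurs in a head with at least two atoms. Otherwise it is *plain*. Atoms are called essential or plain according to their predicate.

In the fragment above, `in` and `out` are essential, and `covered` is plain.

In Section 3, and elsewhere when stated, bodies may also contain *conditional literals* $\ell:c$, which may have local variables. The condition $c$ is a conjunction of literals over input or plain predicates. The predicates of both $\ell$ and $c$ count as body predicates in the dependency graph. For a ground rule $r$ and an interpretation $M$, let $r[M]$ result from replacing each $\ell:c$ by all instances of $\ell$ whose condition holds in $M$. Then $M$ is an answer set if it is an answer set of $D$ together with the rules $r[M]$. Without conditional literals, $r[M]=r$.

**Definition 2.** For an answer set $M$, let $G_M$ be the graph on the defined atoms of $M$ with an edge from $x$ to $y$ whenever some rule $r[M]$, whose body is true in $M$, has $x$ in its head and $y$ in its positive body. A strongly connected component of $G_M$ is *head-cyclic* if it contains two distinct head atoms of one such rule.

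Only true atoms and applicable rules count here, so useless ground instances do not enlarge a component. All atoms of a head-cyclic component are essential. A ground program is *head-cycle free* if no two distinct atoms of a head depend positively on each other.

**Definition 3.** A program $P$ *complements* a program $C$ if, for every database $D$ for $C$, the program $P\cup D$ is consistent exactly when $C\cup D$ is inconsistent. The input predicates of $P$ are those of $C$ and any additional built-ins.

Any method that integrates guess and check programs yields a complement of $C$ when it is applied to the empty guess program and the check program $C$.

We use two characterizations of answer sets. In both, $P$ is ground and has no conditional literals, and $M$ is a model of $P\cup D$ whose input atoms are those of $D$. A rule $r$ *supports* a set $U\subseteq M$ if its body is true in $M$, $\emptyset\ne H(r)\cap M\subseteq U$, and $B^+(r)\cap U=\emptyset$.

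**Theorem 1** (Leone, Rullo and Scarcello [20]). *$M$ is an answer set iff every nonempty set of defined atoms in $M$ is supported by some rule.*

**Theorem 2** (Ben-Eliyahu and Dechter [4]). *Let $P$ be head-cycle free. Then $M$ is an answer set iff the defined atoms can be given ranks in $\mathbb N$ such that every defined $x\in M$ has a rule $r$ with true body and $H(r)\cap M=\{x\}$, all of whose defined positive body atoms have smaller rank than $x$.*

Circuits have AND and OR gates of unbounded fan-in, and negations are free. We write $\mathrm{DT}(F)$ for the least depth of a decision tree for $F$. If $\mathrm{DT}(F)\le w$, then $F$ has both a DNF and a CNF of width $w$. The random restriction $R_p$ independently leaves each variable free with probability $p$, and otherwise assigns it a uniform bit.

**Theorem 3** (Håstad [14, 15], Rossman [28]; see [13, Theorem 1.1]). *There are constants $c_0,c_1,\dots$ such that, for all integers $t\ge1$:*

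1. *if $F$ is a CNF of width $w$, then $\Pr[\mathrm{DT}(F|R_p)\ge t]\le(c_0\,p\,w)^t$;*
2. *if $F$ has a circuit of depth $d\ge1$ with at most $S$ gates, where $S\ge2$, then $\Pr[\mathrm{DT}(F|R_p)\ge t]\le(c_d\,p\log^d S)^t$.*

## 3 A Lower Bound on Head Cycles

### 3.1 Basic approach

Let $k,a\ge1$ and $j=2a+3$. Below, $\bar S$ is a tuple of $j$ variables, $\bar V$ has $k$ variables, and $\bar X$ and $\bar Y$ have $2k$ variables each. We abbreviate $\mathtt{sel}_1(S_1),\dots,\mathtt{sel}_j(S_j)$ by $\mathtt{sel}(\bar S)$, and $\mathtt{key}(X_1),\dots,\mathtt{key}(X_{2k})$ by $\mathtt{key}(\bar X)$.

**Definition 4.** The check program $C_{k,a}$ consists of the following rules, for $1\le i\le j$:
$$
\begin{aligned}
&\mathtt{sel}_i(X)\ \mathtt v\ \mathtt{nsel}_i(X).\\
&\text{:-}\ \mathtt{sel}_i(X),\ \mathtt{sel}_i(Y),\ X\ne Y.\\
&\mathtt{key}(X)\ \mathtt v\ \mathtt{nkey}(X).\\
&\text{:-}\ \mathtt{sel}(\bar S),\ \mathtt{key}(X),\ \mathtt{key}(Y),\ X\neq Y,\ \mathtt{not}\ \mathtt{edge}(\bar S,X,Y).\\
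&\mathtt{hit}(\bar V)\ \text{:-}\ \mathtt{sel}(\bar S),\ \mathtt{key}(\bar X),\ \mathtt{key}(\bar Y),\ \mathtt{entry}(\bar S,\bar X,\bar Y),\ \mathtt{row}(\bar X,\bar V).\\
&\text{:-}\ \mathtt{not}\ \mathtt{hit}(\bar V).
\end{aligned}
$$

This program is non-recursive and hence head-cycle free. Its essential predicates are unary, and its only plain predicate is `hit`.

**Theorem 4.** *Let $P$ complement $C_{k,a}$. There is $\varepsilon>0$ such that, for infinitely many $n$, some database $D$ over $[n]$ has the following property. The program $P\cup D$ is consistent, and each of its answer sets has more than $n^a$ essential atoms or a head-cyclic component with more than $m$ atoms, where*

*(a) $m=n^{k+\varepsilon}$, if $P$ has no conditional literals;*

*(b) $m=\varepsilon n^{k/2}$, if conditional literals are allowed.*

The proof must deal with three resources of $P$: the guess of an answer set, the plain predicates, and the minimality test. Our databases consist of many independent parts, called sheets. There are too many sheets for the guess to say much about a typical one. Each sheet contains a matrix whose position is marked by a clique, which the plain predicates cannot locate. The minimality test must then verify that this matrix has a zero row, and a counting argument shows that this takes a large component.

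### 3.2 Input databases

Let $n=b^2$, $N=n^k=b^{2k}$ and $L=n^j$. Partition $[n]$ into $b$ colour classes of size $b$, and fix a bijection from the $2k$-tuples of colours to $[n]^k$. The atom $\mathtt{row}(\bar x,\bar v)$ holds iff this bijection maps the colours of $\bar x$ to $\bar v$.

The rest of the database consists of one *sheet* for each of the $L$ tuples $s\in[n]^j$. A sheet has the following bits:

- one for each unordered pair $\{x,y\}$ of differently coloured elements, giving the value of both $\mathtt{edge}(s,x,y)$ and $\mathtt{edge}(s,y,x)$;
- one for each $4k$-tuple $(\bar x,\bar y)$, giving the value of $\mathtt{entry}(s,\bar x,\bar y)$.

There are no edges within a colour class.

A *transversal* $Z$ contains one element of each colour. In every sheet it selects an $N\times N$ matrix, formed by the `entry` bits with $\bar x,\bar y\in Z^{2k}$. Rows and columns are indexed by the colours of $\bar x$ and $\bar y$, respectively.

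In an answer set of $C_{k,a}\cup D$, all `hit` atoms hold. Hence exactly one sheet is selected, and `key` is a clique of that sheet which meets every colour. Reading off the rule for `hit`, we obtain:

> $(*)$ $C_{k,a}\cup D$ is consistent iff some sheet has a transversal clique whose matrix has no zero row.

For $f:[N]\to[N]$, let $A_f$ be the matrix whose ones are at the positions $(v,f(v))$. Let $A_{f,v}$ be $A_f$ with row $v$ set to zero.

A *random sheet* is obtained by choosing $Z$, $f$ and $v$ uniformly and independently. All pairs within $Z$ become edges, the matrix of $Z$ is set to $A_{f,v}$, and all other bits are uniform and independent. A *random database* has $L$ independent random sheets.

**Lemma 1.** *For large $n$ and a random database $D$, the program $C_{k,a}\cup D$ is inconsistent with probability at least $1/2$.*

*Proof.* By $(*)$, it suffices that the planted $Z$ is the only transversal clique in each sheet. At most $n^i$ transversals differ from $Z$ in exactly $i$ colours. Each has at least $i(b-1)/2$ pairs that are not within $Z$. The probability of a second transversal clique in any sheet is therefore at most
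$$L\sum_{i\ge1}\bigl(n\,2^{-(b-1)/2}\bigr)^i=o(1).\qquad\square$$

### 3.3 Certificates for answer sets

Fix $P$ and a bound $m\ge1$. We express the componentwise minimality test of [19, 20] as a Boolean function of the database.

A *certificate* $\kappa$ is a sequence $B_1,B_2,\dots$ of disjoint nonempty sets of essential atoms, called *blocks*. Each block has at most $m$ atoms, and their union $X$ has at most $n^a$ atoms.

For a database $D$, let $M=M_\kappa(D)$ be the interpretation with input atoms $D$ and essential atoms $X$, in which a plain atom holds iff it is the head of a ground rule with true body. This is well defined because plain predicates lie on no cycle.

The *features* of $\kappa$ are the following functions of $D$, where $r$ is a ground rule, $B_i$ a block and $x\in X$:

- $\mu$: $M$ satisfies all rules;
- $\beta_{r,i}$: the body of $r[M]$ is true in $M$, and $B^+(r[M])$ meets no block after $B_i$;
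- $\gamma_{r,x}$: $x\notin B^+(r[M])$.

There are polynomially many ground rules and a constant number of plain predicates. Hence there are positive integers $d$ and $\sigma$, independent of $n$, $m$ and $\kappa$, such that all features of $\kappa$ are computed by one circuit of depth at most $d$ with at most $n^\sigma$ gates. Built-in atoms are constants in this circuit.

The *tests* of $\kappa$ are $\mu$ and, for each block $B_i$ and each nonempty $U\subseteq B_i$, the function
$$T_{i,U}=\bigvee_{r:\ \emptyset\neq H(r)\cap X\subseteq U}\Bigl(\beta_{r,i}\wedge\bigwedge_{x\in U}\gamma_{r,x}\Bigr).$$
The number of tests is at most $2^{n^a}$, and also at most $1+n^a2^m$. We say that $\kappa$ *accepts* $D$ if all its tests are true.

**Lemma 2.**

1. *If a certificate accepts $D$, then $P\cup D$ is consistent.*
2. *If $P\cup D$ has an answer set with at most $n^a$ essential atoms and no head-cyclic component larger than $m$, then some certificate accepts $D$.*

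*Proof.* 1. By $\mu$, the set $M=M_\kappa(D)$ is a model. Let $U\subseteq M$ be a nonempty set of defined atoms. By Theorem 1, it suffices to find a rule supporting $U$. Among the strongly connected components of the dependency graph that contain a predicate of $U$, choose one, $Q$, from which none of the others is reachable. Let $U_Q$ be the set of atoms of $U$ with a predicate in $Q$.

Suppose that $Q$ consists of a plain predicate. Any atom of $U_Q$ is the head of a rule with true body. By the choice of $Q$, this body contains no atom of $U$, so the rule supports $U$.

Otherwise $U_Q\subseteq X$. Let $B_i$ be the first block that meets $U_Q$, and put $U'=U_Q\cap B_i$. The test $T_{i,U'}$ provides a rule $r[M]$ with true body and $\emptyset\ne H(r)\cap X\subseteq U'$. A head with an essential atom has only essential atoms, so $H(r)\cap M=H(r)\cap X$. The positive body avoids $U'$ and all later blocks, and thus avoids $U_Q$. Its predicates are reachable from $Q$, so it also avoids $U\setminus U_Q$. Hence the rule supports $U$.

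2. Let $M$ be the given answer set. List the components of $G_M$ so that no edge leads to a later component. Keep each head-cyclic component as one block.

Split every other component $B$ into singleton blocks as follows. Start with $U=B$ and take a rule that supports $U$. Since $B$ is not head-cyclic, this rule has exactly one head atom $x$ in $M$. Make $\{x\}$ the next block, remove $x$ from $U$, and repeat.

Now every nonempty subset of a block has a supporting rule whose positive body avoids all later blocks. For head-cyclic components this follows from Theorem 1 and the order of the components. For singleton blocks it follows from that order and the choice of the rule.

Finally, delete the blocks that contain a plain atom, all of which are singletons. The result is a certificate $\kappa$. A plain atom belongs to an answer set iff it heads a rule with true body, so $M_\kappa(D)=M$. Thus all tests are true. $\square$

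### 3.4 Reduction to a single matrix

We now fix the constants. Let $\lambda$ be the largest number of atoms in a rule of $P$, and put
$$u=2d(\sigma+1),\qquad w=2u^{4k},\qquad
\varepsilon=\begin{cases}k/(13\lambda w)&\text{in case (a)},\\ 1/(17w)&\text{in case (b)}.\end{cases}$$
Let $m$ be as in Theorem 4. We consider $b=g^d$ and $n=g^{2d}$ for a sufficiently large integer $g$.

Assume, towards a contradiction, that no database over $[n]$ has the property stated in the theorem. By Lemma 2, every $D$ for which $C_{k,a}\cup D$ is inconsistent is accepted by some certificate. There are $2^{O(n^a\log n)}$ certificates. By Lemma 1, one of them, $\kappa$, accepts a random database with probability
$$\alpha\ge2^{-n^{a+1}}.$$
We fix this $\kappa$ for the rest of the section.

**Step 1.** We first isolate one sheet. The argument derives low sensitivity from random restrictions, as in [23].

**Lemma 3.** *One can fix all sheets but one so that $\kappa$ accepts with probability at least $1/2$ when the remaining sheet is random.*

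*Proof.* Draw two independent random sheets for each of the $L$ positions. A string $z\in\{0,1\}^L$ selects one sheet from each pair. Let $F(z)=1$ iff $\kappa$ accepts the resulting database.

Fix the pairs for the moment. Each bit of the database is a constant or a literal in $z$. Hence each test has a circuit in $z$ of constant depth and size polynomial in $n$.

Put $t=2n^{a+1}$. By Theorem 3(2), there is $p_1=1/(\log n)^{O(1)}$ such that, under $R_{p_1}$, any given test has decision tree depth at least $t$ with probability at most $2^{-t}$. If this happens to no test, then the restricted $F$ is a CNF of width $t$. Apply Theorem 3(1) to it with $p_2=1/(2c_0t)$. For $p=p_1p_2$ we get
$$\Pr[\mathrm{DT}(F|R_p)\ge t]\le(2^{n^a}+1)\,2^{-t}.$$

Call $z$ *sensitive* if there are at least $L/4$ coordinates whose individual flip changes $F(z)$. Generate $R_p$ from a uniform $z$ and an independent set of free coordinates. Since $L=n^{2a+3}$, we have $pL/4\ge2t$ for large $n$. If $z$ is sensitive, then by Chebyshev's inequality at least $t$ of these coordinates remain free with probability at least $1/2$. In that event $\mathrm{DT}(F|R_p)\ge t$. Therefore
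$$\Pr[z\text{ is sensitive}]\le2(2^{n^a}+1)\,2^{-t}\le\alpha/4.$$

Now let the pairs, $z$, and a position $s$ all be random, and let $z'$ be $z$ flipped at $s$. Distinguishing whether or not $z$ is sensitive gives
$$\Pr[F(z)=1,\ F(z')=0]\le\alpha/4+\alpha/4.$$
Let $\theta$ be the acceptance probability conditional on $s$ and on the selected sheets at the other positions. Then $\mathbb E[\theta]=\alpha$, while $\mathbb E[\theta^2]=\Pr[F(z)=F(z')=1]\ge\alpha/2$. Hence $\theta\ge1/2$ for some outcome. $\square$

**Step 2.** Next we simplify the features on the remaining sheet. The use of restrictions to make a constant-depth preprocessing local comes from [1], and the insensitivity of constant-depth circuits to planted cliques is central to [27].

The bits within a random transversal are not chosen independently. We therefore need a switching lemma for dependent sets of free variables. Such lemmas are due to Kelley [18] and Lyu [24], and we include a proof of the form used here.

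**Lemma 4.** *Let $\Phi$ be a DNF of width $w$. Let $\Lambda$ be a random set of variables with $\Pr[I\subseteq\Lambda]\le\pi$ whenever $|I|\ge w$. Fix the variables outside $\Lambda$ according to an independent uniform assignment $y$. Then the restricted function has decision tree depth greater than $w$ with probability at most $(8w)^{2w}\pi$.*

*Proof.* Consider the tree that repeatedly takes the first term not yet falsified and queries all its unset variables, until that term is satisfied or no term is left. Call the restriction *bad* if this tree has depth greater than $w$.

For each bad restriction, fix a branch with more than $w$ queries. Cut it after the first term at which at least $w$ queries have been made. This gives terms $\tau_1,\tau_2,\dots$ with disjoint sets $I_1,I_2,\dots$ of queried variables, whose union $I\subseteq\Lambda$ satisfies $w\le|I|<2w$. For each query, record the position of the variable in its term, the answer, and whether it is the last query for that term. There are at most $(4w)^{2w}$ possible records.

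Given the restriction, $y$ is still uniform on $\Lambda$. With probability at least $2^{-2w}$, it satisfies the literals of $\tau_i$ on $I_i$ for every $i$. In this event, $I$ can be computed from $y$ and the record alone. Indeed, $\tau_1$ is the first term satisfied by $y$, and the record identifies $I_1$. After $y$ is overwritten on $I_1$ by the recorded answers, the first satisfied term is $\tau_2$, and so on.

For a fixed record, this computation does not depend on $\Lambda$. It therefore returns a subset of $\Lambda$ of size at least $w$ with probability at most $\pi$. Summing over the records gives $2^{-2w}\Pr[\text{bad}]\le(4w)^{2w}\pi$. $\square$

**Lemma 5.** *One can fix all bits of the database, except the matrix of one transversal clique in one sheet, so that:*

1. *every feature has a decision tree of depth at most $w$ in the matrix entries;*
2. *$\kappa$ accepts $A_{f,v}$ for at least one third of the pairs $(f,v)$;*
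3. *$\kappa$ accepts no $A_f$.*

*Proof.* Fix the other sheets by Lemma 3. Generate the transversal of the remaining sheet through a chain
$$[n]=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_d=Z,$$
where $Z_i$ keeps a uniformly random $1/g$ fraction of each colour class of $Z_{i-1}$, independently for the different colours. A bit is *$i$-live* if all elements of its pair or tuple lie in $Z_i$. At stage $i$, assign uniform values to the bits that cease to be live.

Given $Z_{i-1}$, any $u$ specified elements of it all survive with probability at most $g^{-u}=n^{-\sigma-1}$. A set of $u'$ elements carries at most $2(u')^{4k}$ bits, so any $w$ bits involve at least $u$ elements. Thus Lemma 4 applies at each stage with $\pi=n^{-\sigma-1}$.

Consider the circuit for the features. Suppose that after stage $i-1$, all gates of depth below $i$ have decision trees of depth at most $w$. This holds for the inputs when $i=1$. Then each gate of depth $i$, or its negation, is a DNF of width $w$. After stage $i$ it has a decision tree of depth at most $w$, except with probability $(8w)^{2w}n^{-\sigma-1}$. By a union bound over the at most $n^\sigma$ gates, all stages succeed with probability $1-o(1)$.

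Now make $Z$ a clique. Filling its matrix with a random $A_{f,v}$ produces exactly a random sheet, which is accepted with probability at least $1/2$. Hence some successful outcome of the stages also satisfies item 2.

If the matrix is $A_f$, then $C_{k,a}\cup D$ is consistent by $(*)$, so $P\cup D$ is inconsistent. Item 3 follows from Lemma 2(1). $\square$

### 3.5 Counting the tests

From now on, features and tests are functions of the matrix in Lemma 5. A function $\Phi$ *handles* $f$ if $\Phi(A_f)=0$ and $\Phi(A_{f,v})=1$ for at least $N/6$ rows $v$.

By Lemma 5(2), for at least one sixth of all $f$ there are at least $N/6$ rows $v$ such that $A_{f,v}$ is accepted. By Lemma 5(3), some test rejects $A_f$, and that test handles $f$. Thus:

> $(**)$ At least one sixth of all functions $f$ are handled by some test of $\kappa$.

A narrow DNF, however, handles few functions. The next lemma is a coding argument in the style of the depth-three lower bounds of [16, 25].

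**Lemma 6.** *If $33W^2\le N$, then a DNF of width $W\ge1$ handles at most a fraction $(33W^2/N)^{N/(12W)}$ of all functions $f$.*

*Proof.* Suppose that the DNF handles $f$. For each of the at least $N/6$ rows $v$ in question, choose a term $\tau_v$ satisfied by $A_{f,v}$. Since $A_f$ falsifies $\tau_v$, this term mentions row $v$ and hence at most $W-1$ other rows.

Join two of these rows if the term of either one mentions the other. The resulting graph has average degree at most $2W-2$. By Turán's theorem, it has an independent set $J$ of size $h=\lceil N/(12W)\rceil$.

We describe $f$ by first giving $J$ and the values of $f$ outside $J$. For $v\in J$, let $\tau$ be the first term that mentions no row of $J\setminus\{v\}$ and is satisfied by $A_{f,v}$. Such a term exists, because $\tau_v$ is one, and it is determined by the information already given. Since $A_f$ falsifies $\tau$, the term contains the negation of the entry $(v,f(v))$. This leaves at most $W$ possibilities for $f(v)$.

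Using $\binom Nh\le(12eW)^h\le(33W)^h$, the number of handled functions is at most
$$\binom Nh\,N^{N-h}\,W^h\le N^N\,(33W^2/N)^h.\qquad\square$$

*Proof of Theorem 4.* We derive a contradiction from $(**)$ in each case.

*Case (b).* Here $m=\varepsilon\sqrt N$ and $\varepsilon=1/(17w)$. Each test is a disjunction of conjunctions of at most $\lfloor m\rfloor+1$ features. It is thus a DNF of width $W=(\lfloor m\rfloor+1)w\le2mw$. We have
$$\frac{33W^2}{N}\le132\,\varepsilon^2w^2\le\frac12,\qquad
\frac{N}{12W}\ge\frac{m}{24\,\varepsilon^2w}\ge2m.$$
By Lemma 6, all tests together handle at most a fraction $(1+n^a2^m)\,2^{-2m}=o(1)$ of the functions. This contradicts $(**)$.

*Case (a).* Here $m=Nn^\varepsilon$, and the features $\gamma_{r,x}$ are constants. Say that $r$ *qualifies* for $U$ if $\emptyset\ne H(r)\cap X\subseteq U$ and $B^+(r)\cap U=\emptyset$. Then $T_{i,U}$ is the disjunction of $\beta_{r,i}$ over the qualifying rules. Whether $r$ qualifies depends only on which of its at most $\lambda$ atoms belong to $U$. As in bit-probe lower bounds [6], we therefore count only the relevant parts of $U$.

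Suppose that $T_{i,U}$ handles $f$. For every $v$ with $T_{i,U}(A_{f,v})=1$, choose a qualifying rule $r_v$ with $\beta_{r_v,i}(A_{f,v})=1$. Let $Y$ be the set of atoms of $B_i$ that occur in these rules, so that $|Y|\le\lambda N$. Let $\Phi$ be the disjunction of $\beta_{r,i}$ over all qualifying rules whose atoms in $B_i$ lie in $Y$.

The function $\Phi$ implies $T_{i,U}$ and includes the disjunct of every $r_v$, so it handles $f$. It has a DNF of width $w$, and it is determined by the triple $(i,Y,U\cap Y)$. For large $n$, the number of such triples is at most
$$n^a\sum_{q\le\lambda N}\binom{2\lfloor m\rfloor}{q}
\le n^a\Bigl(\frac{2em}{\lambda N}\Bigr)^{\lambda N}
\le n^a\,(6n^\varepsilon)^{\lambda N}.$$
The remaining test $\mu$ also has a DNF of width $w$. Lemma 6 and $(**)$ now give
$$\frac16\le\Bigl(1+n^a(6n^\varepsilon)^{\lambda N}\Bigr)\Bigl(\frac{33w^2}{N}\Bigr)^{N/(12w)}.$$
Taking $N$-th roots yields $n^{k/(12w)}=O(n^{\varepsilon\lambda})=O(n^{k/(13w)})$, which is false for large $n$.

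In both cases, the required database exists for every sufficiently large $n$ of the form $g^{2d}$. $\square$

## 4 A Transformation of Arity $k+1$

Let $\Pi$ be a program without conditional literals whose defined predicates have arity at most $k$, where $k\ge1$, and whose ground instantiations are head-cycle free. We assume a built-in order $<$ together with its predicates `first`, `last` and `succ`.

The meta-interpreter of [9] guesses an order on pairs of atoms, which amounts to a predicate of arity $2k$. We keep its architecture, but store for each atom a rank and the variable bindings of a supporting rule. Zhang and Zhang [30] use auxiliary functions for a similar purpose in translating normal programs into universal sentences. Here the functions have to be guessed under saturation.

### 4.1 The program $tr^*(\Pi)$

Let $\rho=k+\lceil\log_2 q\rceil$, where $q\ge1$ bounds the number of defined predicates. There are at most $n^\rho$ defined ground atoms. Let $\nu$ be the largest number of variables in a rule.

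Every defined atom $p(\bar x)$ receives $\rho+\nu$ *registers* with values in $[n]$. The atom $\mathtt{val}_{p,i}(\bar x,y)$ says that register $i$ holds $y$. We use two abbreviations for conjunctions of such atoms:

- $\mathit{rank}_p(\bar X,\bar U)$ says that the first $\rho$ registers hold $\bar U$;
- $\mathit{inst}_p(\bar X,\bar Z)$ says that the next $|\bar Z|$ registers hold $\bar Z$.

**Step 1.** For each defined $p$, let $o_1,\dots,o_l$ be its occurrences in rule heads. We guess that an atom is false, or choose an occurrence that derives it:
$$
\begin{aligned}
1:\quad&\mathtt{out}_p(\bar X)\ \mathtt v\ \mathtt{by}_{o_1}(\bar X)\ \mathtt v\cdots\mathtt v\ \mathtt{by}_{o_l}(\bar X).\\
2:\quad&\mathtt{in}_p(\bar X)\ \text{:-}\ \mathtt{by}_{o_i}(\bar X).\qquad(1\le i\le l)
\end{aligned}
$$

**Step 2.** Each register obtains a value by a walk along the order:
$$
\begin{aligned}
3:\quad&\mathtt{rest}_{p,i}(\bar X,Y)\ \text{:-}\ \mathtt{first}(Y).\\
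4:\quad&\mathtt{val}_{p,i}(\bar X,Y)\ \mathtt v\ \mathtt{rest}_{p,i}(\bar X,Y')\ \text{:-}\ \mathtt{rest}_{p,i}(\bar X,Y),\ \mathtt{succ}(Y,Y').\\
5:\quad&\mathtt{val}_{p,i}(\bar X,Y)\ \text{:-}\ \mathtt{rest}_{p,i}(\bar X,Y),\ \mathtt{last}(Y).
\end{aligned}
$$

**Step 3.** For a defined atom $\ell=p(\bar t)$, put $\ell^+=\mathtt{in}_p(\bar t)$ and $\ell^-=\mathtt{out}_p(\bar t)$. For an input atom $\ell$, put $\ell^+=\ell$ and $\ell^-=\mathtt{not}\ \ell$. Default negation exchanges the two. For each rule of $\Pi$, with head atoms $h_i$ and body literals $\ell_i$, we detect a violation by
$$6:\quad\mathtt{notok}\ \text{:-}\ h_1^-,h_2^-,\dots,\ \ell_1^+,\ell_2^+,\dots$$

**Step 4.** Let $o$ be an occurrence $p(\bar t)$ in the head of a rule $r$ with variables $\bar Z$. Let $\Gamma$ stand for $\mathtt{by}_o(\bar X),\mathit{inst}_p(\bar X,\bar Z)$, where $\bar X$ is fresh. The following rules detect an incorrect support:
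$$
\begin{aligned}
7:\quad&\mathtt{notok}\ \text{:-}\ \Gamma,\ X_i\ne t_i.\\
8:\quad&\mathtt{notok}\ \text{:-}\ \Gamma,\ \ell^-.\\
9:\quad&\mathtt{notok}\ \text{:-}\ \Gamma,\ h^+,\ h\ne p(\bar X).\\
10:\quad&\mathtt{notok}\ \text{:-}\ \Gamma,\ \mathit{rank}_p(\bar X,\bar U),\ \mathit{rank}_{p'}(\bar s,\bar U'),\ \bar U\le_{lex}\bar U'.
\end{aligned}
$$
Line 7 is included for each argument position, line 8 for each body literal $\ell$ of $r$, line 9 for each head atom $h$ of $r$, and line 10 for each defined atom $p'(\bar s)\in B^+(r)$. The inequality in line 9 is dropped if $h$ has a predicate other than $p$, and otherwise unfolds into one rule per argument. The comparison in line 10 unfolds into $\rho+1$ rules.

**Step 5.** Every new predicate $p'$ is saturated:
$$11:\quad p'(\bar X)\ \text{:-}\ \mathtt{notok}.$$

**Definition 5.** The program $tr^*(\Pi)$ consists of the rules in lines 1–11.

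### 4.2 Properties of $tr^*(\Pi)$

The program $tr^*(\Pi)$ is computable in polynomial time from $\Pi$. Its defined predicates have arity at most $k+1$, and it negates only input predicates. The next theorem is the non-ground counterpart of properties T1 and T2 of [9].

**Theorem 5.** *Let $\Pi$ be as above and let $D$ be a database. Let $\Omega$ consist of $D$ and all ground atoms of the new predicates.*

1. *If $\Pi\cup D$ is inconsistent, then $\Omega$ is the only answer set of $tr^*(\Pi)\cup D$.*
2. *Otherwise, no answer set $M$ of $tr^*(\Pi)\cup D$ contains $\mathtt{notok}$, and the sets $D\cup\{p(\bar x)\mid\mathtt{in}_p(\bar x)\in M\}$ are exactly the answer sets of $\Pi\cup D$.*

*Proof.* Once the input literals are evaluated in $D$, the program is positive. Its answer sets are therefore its minimal models.

A *choice* selects, for each defined ground atom of $\Pi$, one alternative in line 1 and one value for each register. Its *interpretation* consists of $D$, the selected alternatives, the `in` atoms they imply, the `val` atoms for the selected values, and the `rest` atoms up to and including these values.

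This interpretation satisfies lines 1–5, and different choices have incomparable interpretations. Conversely, every model of lines 1–5 contains the interpretation of a choice. To see this, take any true alternative in line 1 and, for each register, the least value with a true `val` atom. Lines 3–5 ensure that this value exists and that `rest` holds up to it.

Call a choice *good* if no body in lines 6–10 is true in its interpretation. Let $S$ consist of $D$ and the atoms marked `in`. Line 6 does not fire iff $S$ is a model of $\Pi$. Lines 7–10 do not fire iff, for each defined atom of $S$, the selected rule instance derives that atom at the selected occurrence and meets the conditions of Theorem 2, with ranks compared lexicographically. Since $n^\rho$ ranks suffice, the sets $S$ arising from good choices are exactly the answer sets of $\Pi\cup D$.

The interpretation of a good choice is a model without `notok`. Every model without `notok` contains the interpretation of a choice, and that choice is good because the bodies are positive. By line 11, the only model with `notok` is $\Omega$. Hence the minimal models are the interpretations of the good choices if there are any, and $\Omega$ otherwise. $\square$

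### 4.3 Reducing the number of atoms

**Proposition 1.** *For every $\delta>0$, there is a variant of $tr^*(\Pi)$ with additional built-ins that satisfies Theorem 5, for a suitably restricted $\Omega$, and whose answer sets contain $O(n^{k+\delta})$ new atoms.*

*Proof.* Choose an integer $c\ge1/\delta$. Replace each register by $c$ registers whose values, called digits, range over the first $\lceil n^{1/c}\rceil$ elements. Restrict the last argument of `val` and `rest` in lines 3–5, in line 11 and in $\Omega$ to digits, using `succ` and `last` for that range.

Fix a built-in relation that maps the $c$-tuples of digits onto $[n]$. In lines 7–10, replace each `val` atom by the $c$ atoms for its digits and an atom of this relation. Every choice of digits determines a value of the original register, and every value arises in this way. The proof of Theorem 5 thus applies unchanged. Each new predicate now has $O(n^{k+1/c})$ atoms in $\Omega$. $\square$

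Adding the constraint `:- not notok.` to this variant of $tr^*(C_{k,a})$ gives a complement of $C_{k,a}$. For $a>k$, it follows that $\varepsilon$ in Theorem 4(a) cannot be chosen independently of $P$.

## 5 Applications

### 5.1 Integrating guess and check programs

As in [9], we assume that no defined predicate of $\Pi_{check}$ occurs in $\Pi_{guess}$. The predicates of $\Pi_{guess}$ are then input predicates for $\Pi_{check}$.

**Corollary 1.** *Let $k\ge1$, and consider programs without conditional literals over domains with a built-in order.*

1. *Suppose that $\Pi_{check}$ has defined predicates of arity at most $k$ and head-cycle free instantiations. On every database $D$, the answer sets of*
$$\Pi_{solve}=\Pi_{guess}\cup tr^*(\Pi_{check})\cup\{\text{:-}\ \mathtt{not}\ \mathtt{notok}.\}$$
*correspond one-to-one to the answer sets $S$ of $\Pi_{guess}\cup D$ for which $\Pi_{check}\cup S$ is inconsistent. All new predicates have arity at most $k+1$.*
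2. *Every complement of $C_{k,k+1}$ has an essential predicate of arity at least $k+1$, whatever plain predicates and built-ins it uses.*

*Proof.* 1. By the Splitting Set Theorem [22], the answer sets of $\Pi_{solve}\cup D$ are the answer sets of $tr^*(\Pi_{check})\cup S$ that contain `notok`, where $S$ ranges over the answer sets of $\Pi_{guess}\cup D$. By Theorem 5, there is exactly one if $\Pi_{check}\cup S$ is inconsistent, and none otherwise.

2. Otherwise there are only $O(n^k)$ essential atoms. For large $n$, this excludes both alternatives in Theorem 4(a). $\square$

### 5.2 Monadic co-NP

A property of databases is in *monadic NP* if it is defined by existential quantifiers over sets followed by a first-order formula. Each such property is expressed by the consistency of a program with unary essential predicates: guess the sets, and evaluate the formula by plain predicates. For the complementary class, no arity bound is possible.

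**Corollary 2.** *For every $q$, some monadic co-NP property, over a vocabulary depending on $q$, is not expressed by the consistency of any program whose essential predicates have arity at most $q$. This holds even with arbitrary plain predicates, arbitrary built-ins, and conditional literals as in Section 2.*

*Proof.* Let $k=2q+1$. Consistency of $C_{k,q+1}$ is in monadic NP, since `hit` is first-order definable from the unary guesses and the input. A program as in the statement has $O(n^q)$ essential atoms. For large $n$, this is below both $n^{q+1}$ and $\varepsilon n^{k/2}$. By Theorem 4(b), it does not complement $C_{k,q+1}$. $\square$

### 5.3 Meta-interpreters

In [9], a ground program $\Pi$ is represented by a set $F(\Pi)$ of facts. The facts `lit(h,l,r)`, `lit(p,l,r)` and `lit(n,l,r)` list the head, positive body and negative body of each rule $r$, and facts for `atom` give the atoms of the head literals.

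By a *meta-interpreter* we mean a fixed program $\Pi_{meta}$, with these input predicates and any built-ins, such that $F(\Pi)\cup\Pi_{meta}$ is consistent iff $\Pi$ is inconsistent. We require this only for non-recursive $\Pi$. The program of [9], together with `:- not notok.`, is an example.

**Corollary 3.** *For every meta-interpreter without conditional literals, there is $\varepsilon>0$ such that the following holds for infinitely many $N$. Some inconsistent non-recursive ground program $\Pi$ has $N$ atoms and $N^{O(1)}$ rules of bounded length, and every answer set of $F(\Pi)\cup\Pi_{meta}$ contains more than $N^{1+\varepsilon}$ essential atoms.*

*Proof.* For a database $D$ over $[n]$, instantiate $C_{1,2}$ and delete all input literals. Whenever a deleted literal was false in $D$, add a new atom `never` to the positive body of the rule. Finally, add the constraint `:- never.` The resulting program $\Pi_D$ has $N=\Theta(n)$ atoms and polynomially many rules of bounded length. It is consistent iff $C_{1,2}\cup D$ is.

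Name each rule by the instance from which it came. Then the constants of $F(\Pi_D)\cup\Pi_{meta}$ depend only on $n$, and they can be coded by tuples over $[n]$ of a fixed length. Replace each variable of $\Pi_{meta}$ by such a tuple, restricted to codes by a built-in predicate, and translate its constants and built-ins accordingly. Define the coded facts $F(\Pi_D)$ by non-recursive rules from $D$ and further built-ins.

The resulting program complements $C_{1,2}$. Up to coding, its answer sets have the same essential atoms as those of $F(\Pi_D)\cup\Pi_{meta}$. Theorem 4(a) gives more than $\min(n^2,n^{1+\varepsilon'})$ such atoms, for some $\varepsilon'>0$ and infinitely many $n$. Any positive $\varepsilon<\min(1,\varepsilon')$ has the required property. $\square$

## 6 Summary and Conclusion

We have shown that integration can force a non-recursive part of a check program into the head cycles of the resulting encoding. Even for checks with unary guesses, the arity of the recursive and disjunctive predicates in the encoding cannot be bounded. For function-free programs without aggregates or conditional literals, over ordered domains, the exact worst-case price of lifting the method of Eiter and Polleres is one additional argument.

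Two features of Theorem 4 would be hard to remove. The first is that the check program depends on $a$. If NP $=$ co-NP, then every $C_{k,a}$ has a normal complement [29], and a normal program has no head-cyclic components. A single head-cycle free check program that works for all $a$ would thus separate these classes.

The second is that the input arity exceeds $k$. A circuit with $O(n^k)$ binary gates can be described by built-ins and evaluated with $k$-ary predicates. Proving Corollary 1(2) for a head-cycle free check program with input arity at most $k$ would therefore give a superlinear circuit lower bound for a problem in co-NP.

Some issues remain open. With conditional literals, the optimal exponent for $C_{k,a}$, where $a>k$, lies between $k/2$ and $k$, and we have not determined it. Our proof also does not cover aggregates, since counting takes the tests outside constant-depth circuits. It would be interesting to know whether recursive aggregates allow head cycles of size proportional to the guess.
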